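# Solving a Local Boundary Value Problem for a Nonlinear Stationary Controllable System by Variation of Constants

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Kvitko, Firyulina and Eremin on transferring a nonlinear stationary system with controllable linearization from an equilibrium to any sufficiently close state under a bound on the control. The constructive part of the theorem is retained: the transfer is found by stabilizing a linear system with exponential coefficients and solving one initial value problem, here in reversed time. The right-hand side need only be of class $C^2$ instead of $C^{4n}$, where $n$ is the state dimension. For right-hand sides of class $C^{4n-2}$ the same argument gives a synthesizing control in forward time and admits small constant perturbations.

## 1. Introduction

Joining two given states by an admissible trajectory is a basic problem of control theory. Near an equilibrium with controllable linearization such a trajectory is known to exist, even for a $C^1$ right-hand side [1]; see also [2, Section 1.5]. The classical proof uses the implicit function theorem and leaves a nonlinear equation for the control to be solved. Kvitko, Firyulina and Eremin [3] proved that, for a $C^{4n}$ right-hand side, it is enough to stabilize a linear system and then integrate an initial value problem. Related algorithms are given in [4, 5], and linear feedbacks with unbounded gain for special classes of nonlinear systems are studied in [6–8]. The proof in [3] uses $4n-1$ shifts of the phase variables, a non-stationary canonical form, assignment of characteristic roots and integral inequalities. Our goal is to obtain the whole result without these steps. They are replaced by one explicit matrix and one estimate of its inverse.

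We study the system of ordinary differential equations (ODEs)

$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^r,\quad t\in[0,1], \tag{1.1}$$

under the assumptions

$$f\in C^2(\mathbb R^n\times\mathbb R^r;\mathbb R^n), \tag{1.2}$$

$$f(0,0)=0, \tag{1.3}$$

$$\operatorname{rank}(B,AB,\dots,A^{n-1}B)=n,\qquad A=\frac{\partial f}{\partial x}(0,0),\quad B=\frac{\partial f}{\partial u}(0,0). \tag{1.4}$$

For a given $N>0$ the control is restricted by

$$\|u\|<N. \tag{1.5}$$

Vector norms are Euclidean, and matrix norms are the induced ones.

**Problem:** Given $\bar x\in\mathbb R^n$, find functions $x(t)$ and $u(t)$, continuous on $[0,1]$, for which (1.1) and (1.5) hold and

$$x(0)=0,\qquad x(1)=\bar x. \tag{1.6}$$

As in [3], to *stabilize* a linear system on the half-line $\tau\ge0$ means to find a linear feedback under which its fundamental matrix decays exponentially.

**Theorem.** Assume (1.2)–(1.4). For every $N>0$ there is $\varepsilon>0$ such that the Problem is solvable whenever $\|\bar x\|<\varepsilon$. A solution is obtained in two steps: one stabilizes the linear non-stationary system (2.2) below, which has exponential coefficients, and then solves the auxiliary initial value problem (2.1) with the resulting feedback.

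Since $C^{4n}\subset C^2$, this contains the theorem of [3]. The restriction $r\le n$ made there is not needed. The forward-time form of the control in [3], and the corollary of that paper on perturbations, are recovered in Section 5 for $f\in C^{4n-2}$.

The idea is to write down $n$ trajectories of the linearized system which, together with their controls, are $O(t^k)$ as $t\to0$, while the matrix they form has an inverse of size $O(t^{-2k})$. When we vary the constants, the quadratic remainder supplies a factor $t^{2k}$ and cancels the singularity. What is left is an ODE with a small bounded right-hand side on an interval of length one.

The ingredients have known origins. The exponential change of time is taken from [3], and time reversal is a standard device. Weighted controllability Gramians were used for synthesis by Korobov and Sklyar [9, 10]. Our estimate of the inverse is a weighted form of Seidman's small-time estimate [11] and is proved by the usual rescaling. Absorbing a nonlinearity by controls that vanish rapidly at an endpoint is familiar from the control of partial differential equations [2, 12, 13], where it is combined with a fixed point argument or an iteration. The contribution here is to combine these ideas so that a single integration suffices. None of the cited results is used in the proofs.

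## 2. Auxiliary system construction

Of the two points in (1.6), the initial one is an equilibrium. We therefore send $t=0$, rather than $t=1$, to infinity. Put

$$t=e^{-\tau},\qquad z(\tau)=x(t),\qquad d(\tau)=u(t),\qquad \tau\in[0,\infty).$$

The system (1.1) and the condition $x(1)=\bar x$ become

$$\frac{dz}{d\tau}=-e^{-\tau}f(z,d),\qquad z(0)=\bar x. \tag{2.1}$$

The linear part of this system is

$$\frac{dz}{d\tau}=-e^{-\tau}Az-e^{-\tau}Bd. \tag{2.2}$$

By (1.2), (1.3) and Taylor's formula, there is $L>0$ such that $R(x,u)=f(x,u)-Ax-Bu$ satisfies

$$\|R(x,u)\|\le L(\|x\|+\|u\|)^2\qquad\text{for }\|x\|+\|u\|\le1. \tag{2.3}$$

**Remark 1.** Suppose that continuous functions $x,u$ satisfy (1.1) and (1.5) on $(0,1]$, that $x(1)=\bar x$, and that $x,u\to0$ as $t\to0$. Setting $x(0)=0$ and $u(0)=0$ then gives a solution of the Problem. Indeed, $\dot x=f(x,u)\to f(0,0)$, so (1.1) also holds at $t=0$.

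## 3. Auxiliary lemma

Put $k=2n-1$, $\Phi(t)=e^{tA}$, $G(t)=\Phi^{-1}(t)B$ and

$$W(t)=\int_0^t\sigma^kG(\sigma)G^T(\sigma)\,d\sigma,\qquad X(t)=\Phi(t)W(t),\qquad U(t)=t^kG^T(t). \tag{3.1}$$

Since $\Phi G=B$, differentiation gives

$$\dot X=AX+BU. \tag{3.2}$$

**Lemma.** If (1.4) holds, there is $K>0$ such that for all $t\in(0,1]$ the matrix $X(t)$ is invertible and

$$\|X(t)\|+\|U(t)\|\le Kt^k,\qquad \|X^{-1}(t)\|\le Kt^{-2k}. \tag{3.3}$$

*Proof.* The first estimate holds because $\Phi$ and $G$ are bounded on $[0,1]$. Since $\Phi^{-1}$ is bounded and $W$ is symmetric, for the second it suffices to bound $\xi^TW(t)\xi$ below by a positive multiple of $t^{2k}$ for $\|\xi\|=1$. All constants below are positive and independent of $\xi$ and $t$.

Let $g(t)=G^T(t)\xi$. By Taylor's formula,

$$\Big\|g(t)-\sum_{j=0}^{n-1}g_jt^j\Big\|\le C_1t^n,\qquad g_j=\frac1{j!}\,G^{(j)}(0)^T\xi .$$

Here $G^{(j)}(0)=(-A)^jB$. By (1.4) the vectors $g_j$ cannot all vanish, so $\max_j\|g_j\|\ge\gamma_1$ by compactness of the unit sphere.

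Consider the norm $|p|_*=\big(\int_0^1\theta^k\|p(\theta)\|^2d\theta\big)^{1/2}$. On the finite-dimensional space of vector polynomials of degree less than $n$, it is equivalent to the largest norm of a coefficient. Hence the function $\theta\mapsto g(t\theta)$ satisfies

$$|g(t\,\cdot)|_*\ \ge\ \gamma_2\max_{j<n}t^j\|g_j\|-C_1t^n\ \ge\ \gamma_1\gamma_2t^{n-1}-C_1t^n\ \ge\ \gamma t^{n-1}$$

for $0<t\le t_0$, where $\gamma=\gamma_1\gamma_2/2$ and $t_0=\min\{1,\gamma/C_1\}$. For these $t$, the substitution $\sigma=t\theta$ in (3.1) gives

$$\xi^TW(t)\xi=t^{k+1}|g(t\,\cdot)|_*^2\ge\gamma^2t^{k+2n-1}=\gamma^2t^{2k}.$$

The left-hand side is nondecreasing in $t$. So for every $t\in(0,1]$ we have $\xi^TW(t)\xi\ge\xi^TW(t_0t)\xi\ge\gamma^2t_0^{2k}t^{2k}$. ∎

## 4. Main theorem proof

*Stabilization.* Take

$$d=M(\tau)z,\qquad M(\tau)=U(e^{-\tau})X^{-1}(e^{-\tau}). \tag{4.1}$$

By (3.2), $X(e^{-\tau})$ is a fundamental matrix of (2.2) with this feedback. By (3.3), its norm is at most $Ke^{-k\tau}$. Thus (4.1) stabilizes (2.2).

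*Initial value problem.* In terms of $t$, the problem (2.1), (4.1) reads $\dot x=f(x,UX^{-1}x)$, $x(1)=\bar x$. Substitute $x=X(t)c$, so that $u=U(t)c$. The linear terms cancel by (3.2), and we obtain the equivalent problem

$$\dot c=X^{-1}R(Xc,Uc),\qquad c(1)=X^{-1}(1)\bar x. \tag{4.2}$$

For $t\in(0,1]$ its right-hand side is continuously differentiable. Its solution is therefore unique and can be continued towards $t=0$ as long as it stays bounded.

Choose $\rho>0$ with

$$K\rho<\min\{1,N\},\qquad LK^3\rho\le\tfrac14, \tag{4.3}$$

and put $\varepsilon=\rho/(2K)$. While $\|c\|\le\rho$, the estimates (3.3) and (2.3) give

$$\|Xc\|+\|Uc\|\le K\rho t^k,\qquad \|\dot c\|\le Kt^{-2k}\cdot L(K\rho t^k)^2\le\rho/4. \tag{4.4}$$

If $\|\bar x\|<\varepsilon$, then $\|c(1)\|<\rho/2$. A solution that starts there, and has speed at most $\rho/2$ in the ball $\|c\|\le\rho$, cannot reach the boundary of this ball in unit time. Hence $c(t)$ exists and stays in the ball on all of $(0,1]$. By (4.4),

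$$\|x(t)\|+\|u(t)\|\le K\rho t^k<N,\qquad t\in(0,1].$$

So (1.5) holds and $x,u\to0$ as $t\to0$. Remark 1 completes the proof. ∎

## 5. Synthesizing control in forward time

The auxiliary time in (2.1) runs opposite to $t$, so the function $u(t)$ found above is to be applied as a program control. The construction in [3] produces a synthesizing (feedback) control in forward time, and it also covers the system

$$\dot x=f(x,u)+F \tag{5.1}$$

with a known constant vector $F$. This section, which is not needed for the Theorem, obtains both features by the same argument.

**Remark 2.** Replace $A,B$ in Section 3 by matrices $P(t),Q(t)$ of class $C^n[0,1]$. That is, let $\dot\Phi=P\Phi$, $\Phi(0)=I$ and $G=\Phi^{-1}Q$. Then (3.1) gives $\dot X=PX+QU$. The proof of the Lemma uses only upper bounds for $\Phi,\Phi^{-1},G,G^{(n)}$ and the lower bound $\gamma_1$, which is determined by $G(0),\dots,G^{(n-1)}(0)$. The matrices $\Phi$ and $\Psi=\Phi^{-1}$ solve the linear equations $\dot\Phi=P\Phi$ and $\dot\Psi=-\Psi P$, so they and $G$ depend continuously on $(P,Q)$ in the $C^n$ norm. Consequently, (3.3) holds with a single constant $K$ for all $(P,Q)$ in some $C^n$ neighborhood of any constant pair that satisfies the rank condition.

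**Corollary.** Assume $f\in C^{4n-2}$, (1.3) and (1.4). For every $N>0$ there is $\varepsilon>0$ with the following property. If $\|\bar x\|<\varepsilon$ and $\|F\|<\varepsilon$, there are a vector polynomial $y$ and a matrix $M(\tau)$, stabilizing a linear system whose coefficients are polynomials in $e^{-\tau}$, such that under the control

$$u=M(\tau)\big(x-y(1-t)\big),\qquad t=1-e^{-\tau}, \tag{5.2}$$

every solution of (5.1) with $x(0)=x^0$, $\|x^0\|<\varepsilon$, exists on $[0,1)$ and obeys (1.5). Moreover, $x(t)\to\bar x$ and $u(t)\to0$ as $t\to1$. In particular, for $x^0=0$ the continuous extension to $t=1$ solves (5.1), (1.5), (1.6).

*Proof.* Put $s=1-t$ and $h=-f-F$, and let a prime denote $d/ds$. Then (5.1) reads $x'=h(x,u)$ with $h\in C^{2k}$. Let $y(s)$ be the Taylor polynomial of order $2k$ of the uncontrolled motion through $\bar x$; it plays the role of the successive shifts in [3]. Its coefficients are given by the recursion

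$$y(0)=\bar x,\qquad y^{(j+1)}(0)=\frac{d^j}{ds^j}h(y(s),0)\Big|_{s=0},\quad j=0,\dots,2k-1. \tag{5.3}$$

The right-hand side is a continuous function of $F,y(0),\dots,y^{(j)}(0)$ and vanishes when they all do. Hence all coefficients of $y$ tend to zero as $(\bar x,F)\to0$. In this limit $h(y,0)-y'\to0$ in $C^{2k}[0,1]$, while $h_x(y,0)\to-A$ and $h_u(y,0)\to-B$ in $C^k[0,1]$.

Let $P(s)$ and $Q(s)$ be the Taylor polynomials of order $k-1$ of $h_x(y(s),0)$ and $h_u(y(s),0)$ at $s=0$. Then $(P,Q)\to(-A,-B)$ coefficientwise, and so in $C^n[0,1]$. By (5.3) and Taylor's formula,

$$\|h(y,0)-y'\|\le\delta s^{2k},\qquad \|h_x(y,0)-P\|+\|h_u(y,0)-Q\|\le\delta s^k$$

on $[0,1]$, where $\delta\to0$ as $(\bar x,F)\to0$. Expanding $h$ about $(y,0)$, we find that $a=x-y$ satisfies

$$a'=Pa+Qu+\tilde R(s,a,u),\qquad \|\tilde R\|\le\delta s^{2k}+\delta s^kw+Lw^2 \tag{5.4}$$

for $w=\|a\|+\|u\|\le1$. Here $\bar x,F$ are taken so small that $\|y\|\le1$ on $[0,1]$, and $L$ is enlarged to bound the second derivative of $f$ on $\|x\|+\|u\|\le2$.

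The pair $(-A,-B)$ satisfies the rank condition. For small $\bar x,F$, Remark 2 therefore gives matrices $X(s),U(s)$ that satisfy (3.3) with $K$ independent of $\bar x,F$. As in Section 4, the matrix $M$ defined by (4.1) stabilizes the system

$$\frac{da}{d\tau}=-e^{-\tau}P(e^{-\tau})a-e^{-\tau}Q(e^{-\tau})u.$$

The substitution $a=Xc$, $u=Uc$ turns (5.1), (5.2) into

$$c'=X^{-1}\tilde R(s,Xc,Uc),\qquad c(1)=X^{-1}(1)\big(x^0-y(1)\big).$$

Choose $\rho$ by (4.3). For $\|c\|\le\rho$ we have $w\le K\rho s^k\le s^k$, so (3.3) and (5.4) give $\|c'\|\le2K\delta+\rho/4$. Now take $\varepsilon$ so small that the preceding smallness requirements hold, $2K\delta\le\rho/4$, and $K\|x^0-y(1)\|<\rho/2$. Then $\|c(1)\|<\rho/2$ and the speed in the ball is at most $\rho/2$. As before, $c$ exists and stays in the ball for all $s\in(0,1]$. Thus $\|x-y\|+\|u\|\le K\rho s^k<N$. Since $y(0)=\bar x$, the Corollary follows. ∎

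## 6. Example

The cancellation in (4.4) can be seen explicitly for the system

$$\dot x_1=x_2+u^2,\qquad \dot x_2=u.$$

Here $k=3$ and $G=(-t,1)^T$, and (3.1) gives

$$X=\begin{pmatrix}-t^6/30&t^5/20\\-t^5/5&t^4/4\end{pmatrix},\qquad X^{-1}=\begin{pmatrix}150t^{-6}&-30t^{-5}\\120t^{-5}&-20t^{-4}\end{pmatrix},\qquad U=(-t^4,\ t^3).$$

The stabilizing feedback (4.1) is $d=-30e^{2\tau}z_1+10e^{\tau}z_2$. Since $u=t^3(c_2-tc_1)$ and $R=(u^2,0)^T$, the problem (4.2) takes the form

$$\dot c_1=150(c_2-tc_1)^2,\qquad \dot c_2=120\,t\,(c_2-tc_1)^2,$$

$$c_1(1)=150\bar x_1-30\bar x_2,\qquad c_2(1)=120\bar x_1-20\bar x_2.$$

Although the gain is unbounded, the system to be integrated has no singularity on $[0,1]$.

## 7. Conclusions

The theorem of [3], including its constructive part, follows from Taylor's formula, the equivalence of norms in finite dimensions and the existence and continuation theorem for ODEs. Canonical forms, root assignment and integral inequalities are not required, and neither is the implicit function theorem. For $f\in C^2$ satisfying (1.3) and (1.4), one explicit matrix $M$, depending only on $A$ and $B$, serves all sufficiently small final states. For $f\in C^{4n-2}$, subtracting one Taylor polynomial turns the same construction into a synthesizing control in forward time.
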